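# Locally Optimal Threshold Policies Are Globally Optimal for Discounted Remote Estimation over a Positively Correlated Gilbert–Elliott Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a sensor that reports a Markov source to a fixed remote estimator over a positively correlated Gilbert–Elliott (GE) channel. The sensor learns about the channel only from ACK/NACK feedback, and minimizes a discounted sum of estimation cost and transmission power. A threshold policy transmits when the belief in a good channel exceeds a curve, and learning algorithms tune this curve by local search. We prove that the class of all threshold policies has no spurious local optima. For every source that satisfies a growth condition, the suboptimality of a threshold policy is at most a constant times its first-order residual *on the curve alone*. The constant depends only on the channel and the discount factor. For finite sources and initial laws of full support, we show that the search is convex after a change of coordinates: threshold policies correspond bijectively to the achievable delivery statistics, and each realizes its statistics with the least possible power. These results allow packet losses in the good state. For finite sources and a lossless good state, we give a model-free episodic actor-critic algorithm whose limit points are almost surely globally optimal, up to an error exponentially small in its memory length. An example shows that positive correlation cannot be dropped.

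## I. Introduction

Sensors in wireless networked control systems must decide when a measurement is worth the power needed to send it. On a fading link, an attempt also reveals something about the channel, so the decision problem is partially observed. A common design method has two stages. One first proves that an optimal policy has a threshold form, and then tunes the thresholds from data. The second stage is a nonconvex optimization, and its usual guarantee is convergence to a stationary point. This leaves open whether the method finds the optimal policy whose structure it uses.

We consider this question in the setup of Dutta, Singh and Bhatnagar [1], which builds on [2]. A sensor observes a scalar autoregressive (AR) process and sees the state of a GE channel only when it transmits. With a Kalman-like estimator, it is optimal to transmit when the belief in the good state exceeds a function of the error. The authors of [1] tune a linear approximation of this curve by an actor-critic algorithm and state a local convergence guarantee.

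Threshold structure in remote estimation is established in [3] for an ideal channel and in [4] for a Markov channel with delayed state feedback. The work [5] treats the age of information over a hidden GE channel, and [6] treats a stopping problem with several hidden modes. Both [4] and [6] tune thresholds by stochastic approximation, and [7] derives a general threshold policy gradient. If packets can also be lost in the good state, a NACK no longer reveals the state. For the bandit problem with this observation model, [8] proves threshold optimality under an upper bound on the discount factor.

Global guarantees for policy search are known in other settings. The work [9] gives them for policy classes that are closed under policy improvement, and [10] for parameterizations that map invertibly onto a convex set of occupation measures. Finite-horizon problems with separate parameters at each stage are treated in [9], [11]–[13]. Belief-threshold policies are not closed under improvement (Example 1), and one curve is used at all times. To our knowledge, no global guarantee was known for searching over them.

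The contributions of this work are as follows. Throughout, the cost is discounted, the estimator is fixed, and the channel is positively correlated and delivers nothing in its bad state.

1. For every Markov source satisfying Assumption 2, a threshold policy that meets the first-order condition on its curve up to $\delta$ is within $C\delta$ of optimal among all policies. The constant $C$ does not depend on the source or on the price of power. Every suboptimal threshold policy can be improved without moving its curve by more than an arbitrarily small amount (Theorem 4.1).
2. For finite sources and initial laws of full support, the threshold class is homeomorphic to a convex set on which the cost is convex (Theorem 5.2). The same holds for every convex criterion of delivery statistics and power that is nondecreasing in power.
3. For finite sources and a lossless good state, we give an episodic algorithm that needs neither the model nor the belief. Its limit points are almost surely optimal up to an error that decays exponentially with its memory length (Theorem 6.2).

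The search in these results is over all curves. We make no claim about the linear parameterization or the average-cost algorithm of [1], and we do not use its joint optimality theorem.

The key estimate extends a bound on the value of channel information, used for optimal value functions in [1], [2], [5], to policies not known to be optimal. We follow belief intervals as they are cut by thresholds, an approach related to the analysis of threshold dynamics in [14]. Theorem 5.2 is an analogue of the Root–Rost theory of Skorokhod embedding [15], [16], in which barriers realize the attainable laws and are optimal for the laws they realize.

*Notations:* We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$, and $\operatorname{clip}(x)$ for the projection of $x$ onto $[0,1]$. For a kernel $P$, $Ph(e)=\int h(e')P(e,de')$. Kernels act on the source variable only. Inner products are denoted by $\langle\cdot,\cdot\rangle$.

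## II. Problem Formulation

The channel state $c(t)\in\{0,1\}$ is a Markov chain that moves from state $i$ to the good state $1$ with probability $p_{i1}$. The sensor chooses $u(t)\in\{0,1\}$, and an attempt $u(t)=1$ costs $\lambda\ge0$. The attempt succeeds with probability $\gamma c(t)$, where $\gamma\in(0,1]$. The channel of [1] has $\gamma=1$. Let $z(t)\in\{0,1\}$ indicate a delivery.

**Assumption 1.** $0<p_{01}<p_{11}<1$.

The source and estimator are summarized by a state $e(t)$ in a standard Borel space $\mathcal E$. If $z(t)=z$, the estimation cost is $D_z(e(t))$, and $e(t+1)$ is drawn from $P_z(e(t),\cdot)$ independently of the channel and the past. The costs may have either sign.

**Assumption 2.** There are a measurable $v\ge1$ and $\chi\in[1,1/\beta)$ such that $|D_z|\le v$ and $P_zv\le\chi v$ for $z=0,1$. Here $\beta\in(0,1)$ is the discount factor.

This holds whenever the costs are bounded. It also covers the source $x(t+1)=Ax(t)+w(t)$ with the Kalman-like estimator, for which $D_0(e)=|e|^2$, $D_1=0$, and the kernels are the laws of $Ae+w$ and $w$. It suffices that the i.i.d. noise has mean zero and finite variance, and that $\beta\rho(A)^2<1$, where $\rho$ is the spectral radius. One takes $v$ to be a quadratic Lyapunov function plus a large constant. No symmetry or unimodality is needed.

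### A. Information at the sensor

At time $t$ the sensor knows $e(0),\dots,e(t)$ and all earlier actions and deliveries. Its belief $b(t)$ that $c(t)=1$ lies in $\mathcal B=[p_{01},p_{11}]$, where we also take the initial belief. Put
$$\mu=p_{11}-p_{01},\qquad \mathcal Tb=p_{01}+\mu b,\qquad \phi b=\frac{(1-\gamma)b}{1-\gamma b}.$$
The next belief is $\mathcal Tb$ after an idle slot, $p_{11}$ after an ACK, and $\mathcal T\phi b$ after a NACK. The fixed point of $\mathcal T$ is denoted by $\bar b$.

### B. Optimization problem

*Problem 1:* Over all history-dependent randomized policies $f$, minimize
$$V^f(e,b)=\mathbb E_f\Big[\sum_{t\ge0}\beta^t\big(D_{z(t)}(e(t))+\lambda u(t)\big)\,\Big|\,e(0)=e,\ b(0)=b\Big].$$
The infimum is $V^\star$. A policy is optimal if it attains $V^\star$ at every state.

A stationary policy is identified with its attempt probability $f(e,b)$. It is a *threshold policy* with measurable *curve* $\tau:\mathcal E\to\mathcal B$ if $f(e,b)=0$ for $b<\tau(e)$ and $f(e,b)=1$ for $b>\tau(e)$. On the curve it may randomize.

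## III. Preliminary Results

For a function $V$ on $\mathcal E\times\mathcal B$, define
$$
\begin{aligned}
Q_0(e,b)&=D_0(e)+\beta P_0V(e,\mathcal Tb),\qquad 0\le b\le p_{11},\\
Q_1(e,b)&=\lambda+\gamma b\,G(e)+(1-\gamma b)\,Q_0(e,\phi b),
\end{aligned}\tag{1}
$$
where $G(e)=D_1(e)+\beta P_1V(e,p_{11})$. The *advantage of attempting* is $\Delta=Q_0-Q_1$. We write $\Delta^f$ when $V=V^f$, and $\Delta^\star$ when $V=V^\star$.

By Assumption 2, policy evaluation and value iteration are contractions of modulus $\beta\chi$ in the $v$-weighted supremum norm. For stationary $f$ and arbitrary $f'$, telescoping gives the performance difference identity [17]:
$$V^f-V^{f'}=\mathbb E_{f'}\sum_{t\ge0}\beta^t\big(u(t)-f(e(t),b(t))\big)\,\Delta^f(e(t),b(t)).\tag{2}$$

The first-order condition for a curve is that the two actions are equally good on it. At the ends of $\mathcal B$ the condition is one-sided.

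**Definition 3.1 (Residual).** For a threshold policy $f$, let $\delta(f)=\sup_e\delta_e$, where
$$
\delta_e=\begin{cases}
\Delta^f(e,p_{01})^-&\text{if }f(e,\cdot)\equiv1,\\
\Delta^f(e,p_{11})^+&\text{if }f(e,\cdot)\equiv0,\\
|\Delta^f(e,\tau(e))|&\text{otherwise.}
\end{cases}
$$

Let $n$ be the least positive integer with $\phi^np_{11}\le p_{01}$, so that $n=1$ when $\gamma=1$. Set
$$\kappa=\frac{p_{11}}{p_{01}},\qquad C=\frac{\kappa(\kappa+2n)}{(1-\beta)^2}.$$
The next lemma is the main technical step. It is proved in the Appendix.

**Lemma 3.1.** Let Assumptions 1 and 2 hold.

1. Let $f$ be a threshold policy. Then $V^f(e,\cdot)$ has one-sided limits everywhere. Moreover, for all $e$ and all $b_1<b_2$ in $\mathcal B$,
$$\frac{\Delta^f(e,b_2)}{b_2}-\frac{\Delta^f(e,b_1)}{b_1}\ge\frac\lambda\kappa\Big(\frac1{b_1}-\frac1{b_2}\Big)-\frac{\eta}{b_1},\tag{3}$$
where $\eta=(\kappa+2n)\beta\,\delta(f)/(1-\beta)$.
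2. If $\lambda>0$, then $\Delta^\star(e,b)/b$ is continuous and strictly increasing in $b$. In particular, some threshold policy is optimal.

## IV. Globally Optimal Threshold Policies

The following theorem is the main result of the paper.

**Theorem 4.1.** Let Assumptions 1 and 2 hold, and let $f$ be a threshold policy with curve $\tau$.

1. At every state, $0\le V^f-V^\star\le C\,\delta(f)$. In particular, $f$ is optimal if $\delta(f)=0$.
2. If $f$ is not optimal, then for every $\varepsilon>0$ there is a threshold policy $f'$ with $\sup_e|\tau'(e)-\tau(e)|\le\varepsilon$ such that $V^{f'}\le V^f$ everywhere, with strict inequality at some state.

*Proof.* 1) Write $\delta=\delta(f)$ and $\Delta=\Delta^f$, and suppress $e$. By (3),
$$
\begin{aligned}
b<\tau:&\quad \Delta(b)\le (b/\tau)\Delta(\tau)+\eta\le\delta+\eta,\\
b>\tau:&\quad \Delta(b)\ge (b/\tau)(\Delta(\tau)-\eta)\ge-\kappa(\delta+\eta).
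\end{aligned}
$$
At $b=\tau$, we have $(u-f)\Delta\le\delta$ for both actions $u$. Hence, at every state,
$$(u-f)\Delta\le\kappa(\delta+\eta)\le\frac{\kappa(\kappa+2n)\,\delta}{1-\beta}.$$
Substituting this in (2) and optimizing over $f'$ proves 1).

2) Suppose that for some $\varepsilon>0$ no such $f'$ exists. By (2), raising $f$ where $\Delta>0$, or lowering it where $\Delta<0$, is an improvement. Therefore, for every $e$:

- If $\Delta(\tau)>0$, then $f(\tau)=1$, and either $\tau=p_{01}$ or $\Delta(\tau-)\le0$.
- If $\Delta(\tau)<0$, then $f(\tau)=0$, and either $\tau=p_{11}$ or $\Delta(\tau+)\ge0$.

We claim that every one-sided jump of $V^f(e,\cdot)$ lies between the corresponding jumps of $Q_0$ and $Q_1$. Off the curve, and on the curve when $\Delta(\tau)=0$, it equals one of them. If $\Delta(\tau)>0$, the right jump is that of $Q_1$, and the left jump satisfies
$$Q_1(\tau)-Q_1(\tau-)\le Q_1(\tau)-Q_0(\tau-)\le Q_0(\tau)-Q_0(\tau-).$$
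The case $\Delta(\tau)<0$ is symmetric.

Let $j<\infty$ be the supremum, over all states, of the absolute one-sided jumps of $V^f(e,\cdot)/v(e)$. By (1) and dominated convergence, the jumps of $Q_0$ and $Q_1$ are at most $\beta\chi j\,v(e)$ in absolute value. Thus $j\le\beta\chi j$, so $j=0$ and $\Delta$ is continuous in $b$. The two implications above now give $\delta(f)=0$. By 1), $f$ is optimal. ∎

In the two examples below, $\gamma=1$, $D_0=0$ and $D_1(0)=0$. The source moves along $1\to2\to0\to0$ regardless of deliveries, and the policy is idle in state $0$.

**Example 1 (The class is not closed under improvement).** Let $D_1(1)=0$, $D_1(2)=-R$ and $\tau(2)=\bar b$. Then
$$
\Delta^f(1,b)=\begin{cases}\beta b(Rp_{11}-\lambda)-\lambda,&b<\bar b,\\-\beta(1-b)(Rp_{01}-\lambda)-\lambda,&b>\bar b.\end{cases}
$$
For large $R$, the improved policy transmits in state $1$ at low beliefs and is idle at high beliefs.

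**Example 2 (Positive correlation is needed).** Let $p_{01}=0.9$, $p_{11}=0.1$, $\beta=0.9$, $\lambda=1$, $D_1(1)=-0.8$ and $D_1(2)=-4$. Beliefs now lie in $[0.1,0.9]$. Let $f$ use the optimal threshold $1/4$ in state $2$ and never transmit in state $1$. Then
$$\Delta^f(1,b)=0.8b-1+0.9\min\{0.6b,\ 2.6(1-b)\}.$$
The two largest beliefs that can follow an attempt are $0.9$ and $0.82$. The advantages there are $-0.046$ and $0.0772$. So the residual is zero, and by (2) no small move of the curve helps. Yet if the initial belief is one of these two with equal probability, the threshold $0.82$ in state $1$ is strictly better.

## V. Convexity of the Threshold Search

In this section $\mathcal E$ is finite, so Assumption 2 holds for all costs. Let $\mathcal B_0$ be the smallest set that contains $p_{01}$ and $p_{11}$ and is closed under $\mathcal T$ and $\mathcal T\phi$. It is countable. The initial state has a law $\xi$ that is positive on $\mathcal E\times\mathcal B_0$, and $J(f)=\langle\xi,V^f\rangle$.

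To parameterize the class, fix weights $\ell(b)>0$ on $\mathcal B_0$ that sum to one, and let $L(b)=\sum_{b'\le b}\ell(b')$. For $\theta\in[0,1]^{\mathcal E}$, put
$$f_\theta(e,b)=\operatorname{clip}\big((L(b)-\theta_e)/\ell(b)\big).$$
These are exactly the restrictions of threshold policies to $\mathcal B_0$. The parameter is recovered as $\theta_e=\sum_b\ell(b)(1-f_\theta(e,b))$.

For any policy, define its *delivery vector* and its *power* by
$$m_f(e)=\mathbb E_f\sum_t\beta^tz(t)\mathbf 1\{e(t)=e\},\qquad U_f=\mathbb E_f\sum_t\beta^tu(t).$$
Let $\nu_f(e,b)$ be its discounted occupation measure. The marginal $\nu$ of $\nu_f$ on $\mathcal E$ is the unique solution of
$$\nu=\xi_{\mathcal E}+\beta(\nu-m_f)P_0+\beta m_fP_1,$$
where $\xi_{\mathcal E}$ is the marginal of $\xi$. Thus $m_f$ determines the discounted distribution of the error, and
$$J(f)=\langle D_0,\nu-m_f\rangle+\langle D_1,m_f\rangle+\lambda U_f\tag{4}$$
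is an affine function of $m_f$ plus $\lambda U_f$.

The set $\mathcal S$ of all pairs $(m_f,U_f)$ is convex and compact, and each of its points is attained by a stationary policy. This is standard for discounted problems with countable state space, finite action space and bounded costs [18]. Let $\mathcal M$ be the convex set of all delivery vectors.

We use auxiliary problems with a *delivery reward* $r\in\mathbb R^{\mathcal E}$, which means $D_0=0$ and $D_1=-r$. Fix a threshold policy $f$. When $\lambda=0$, its advantages on the curve are linear in $r$:
$$\big(\Delta^f(e,\tau(e))\big)_{e\in\mathcal E}=M_f\,r.$$

**Lemma 5.1.** Under Assumption 1, $\det M_f>0$.

*Proof.* Suppose $M_fr=0$. By Theorem 4.1 with $\lambda=0$, the policy $f$ is optimal for both rewards $r$ and $-r$. Hence all policies have the same value. Comparing a single attempt at time $0$ with no attempts gives $\gamma b\,r(e)=0$ for all $e$. So $M_f$ is invertible for every $\beta\in(0,1)$. It is continuous in $\beta$, and equals $\operatorname{diag}(\gamma\tau(e))$ at $\beta=0$. ∎

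**Theorem 5.2.** Let Assumption 1 hold, let $\mathcal E$ be finite, and let $\xi$ be positive on $\mathcal E\times\mathcal B_0$.

1. Each $f_\theta$ has the least power among all policies with its delivery vector.
2. The map $\theta\mapsto m_{f_\theta}$ is a homeomorphism from $[0,1]^{\mathcal E}$ onto $\mathcal M$.
3. Let $\Psi(m,U)$ be convex and nondecreasing in $U$, for example the cost (4). Then $\Psi(m_{f_\theta},U_{f_\theta})$ is a convex function of $m_{f_\theta}$. Every local minimizer in $\theta$ minimizes $\Psi$ over all policies.

*Proof.* **Step I: Least power.** Extend $f=f_\theta$ to a threshold policy on $\mathcal B$. Consider the auxiliary problem with $\lambda=1$. By Lemma 5.1 we can choose $r$ so that the advantage of $f$ vanishes on its curve. Theorem 4.1 then gives
$$U_{f'}-\langle r,m_{f'}\rangle\ge U_f-\langle r,m_f\rangle\quad\text{for every }f'.\tag{5}$$
This proves 1).

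**Step II: Injectivity.** Suppose that $f'=f_{\theta'}$ has the same delivery vector as $f$. By 1) the powers are equal, so (5) is an equality. By (3), the advantage in Step I has the strict sign of $b-\tau(e)$. Since $\nu_{f'}\ge\xi>0$, identity (2) forces $f'=f$ off the curve.

Now apply (2) with $\lambda=0$ and an arbitrary reward $r$:
$$0=\langle r,m_{f'}-m_f\rangle=\sum_{e:\,\tau(e)\in\mathcal B_0}\nu_{f'}(e,\tau(e))\,(f'-f)(e,\tau(e))\,(M_fr)_e.$$
As $M_f$ is onto, $f'=f$ on the curve as well. Hence $\theta'=\theta$.

**Step III: Surjectivity.** Fix $m^0\in\mathcal M$, and let $(m^k,U^k)$ minimize $U+k|m-m^0|^2$ over $\mathcal S$. Since $0\le U\le1/(1-\beta)$, we have $m^k\to m^0$.

By convexity of $\mathcal S$, this pair also minimizes $U-\langle r,m\rangle$ for $r=2k(m^0-m^k)$. Take a stationary policy that attains it. By (2) and positivity of $\xi$, this policy attempts wherever the optimal advantage of the auxiliary problem is positive, and is idle wherever it is negative. By Lemma 3.1-2), it is one of the $f_\theta$.

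The map $\theta\mapsto m_{f_\theta}$ is continuous by dominated convergence. Its image is therefore compact and contains $m^0$. A continuous bijection from the cube is a homeomorphism, which proves 2).

**Step IV: Convexity.** By 1), the power of $f_\theta$ equals $\min\{U:(m,U)\in\mathcal S\}$ at $m=m_{f_\theta}$. This is a convex function of $m$, and it remains so when substituted in $\Psi$. By 2), a local minimizer in $\theta$ is a local, and hence global, minimizer in $m$. By 1) and 2), no other policy does better. ∎

## VI. Actor-Critic Algorithm

We keep the setting of Section V and take $\gamma=1$ and $\lambda>0$. Put
$$\bar V=\frac{\lambda+\max_{z,e}|D_z(e)|}{1-\beta}.$$

Without the channel parameters, the sensor cannot compute its belief. It does know how beliefs are ordered. The belief $k$ slots after a NACK is $\mathcal T^k0$, which increases to $\bar b$. After an ACK it is $\mathcal T^k1$, which decreases to $\bar b$.

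Fix a memory length $K\ge2$, and divide $\mathcal B_0$ into $2K-1$ ordered classes. For $1\le k<K$, class $k$ is $\{\mathcal T^k0\}$ and class $2K-k$ is $\{\mathcal T^k1\}$. Class $K$ contains the remaining beliefs and has diameter $\mu^K$. The sensor can track its class with a counter. For $\vartheta\in X=[0,2K-1]^{\mathcal E}$, the policy $\pi_\vartheta$ attempts in state $e$ and class $j$ with probability $\operatorname{clip}(j-\vartheta_e)$.

**Algorithm 1.** Choose step sizes $\alpha_k>0$ with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. In episode $k$:

1. Start independently from $\xi$. Draw independent times $t_1,t_2$, each equal to $t\ge0$ with probability $(1-\beta)\beta^t$.
2. Follow $\pi_\vartheta$, except that the action $u$ at time $t_1$ is chosen by a fair coin. Let $e$ and $j$ be the state and class at that time.
3. *Critic:* let $\hat Q$ be the undiscounted cost of slots $t_1,\dots,t_1+t_2$, and put $\hat\Delta=2(1-2u)\hat Q$.
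4. *Actor:* if $j=\max(1,\lceil\vartheta_e\rceil)$, replace $\vartheta_e$ by the projection of $\vartheta_e-\alpha_k\hat\Delta$ onto $[0,2K-1]$.

The algorithm sees advantages only at beliefs in $\mathcal B_0$. We therefore need a version of Theorem 4.1 for thresholds that fall between such beliefs.

Let $f=\pi_\vartheta$ with $\vartheta$ integral. Let $b_e^0$ be the largest belief at which $f(e,\cdot)$ is idle, and $b_e^1$ the smallest at which it attempts. If it always attempts, set both to $p_{01}$. If it never attempts, set both to $p_{11}$.

**Lemma 6.1.** Suppose that for each $e$ there is $s_e\in[0,1]$ such that
$$\zeta_e=(1-s_e)\Delta^f(e,b_e^0)+s_e\Delta^f(e,b_e^1)$$
satisfies $|\zeta_e|\le\delta$. In states where $f$ always attempts, only $\zeta_e\ge-\delta$ is required, and where it never attempts, only $\zeta_e\le\delta$. Then $V^f-V^\star\le C\delta$ on $\mathcal E\times\mathcal B_0$.

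*Proof.* We use a convex-hull argument from the theory of interval linear systems [19]. For $\sigma\in\{0,1\}^{\mathcal E}$, extend $f$ to $\mathcal B$ with curve $b_e^{\sigma_e}$, and let $M_\sigma$ be its matrix from Lemma 5.1. Values on $\mathcal B_0$ do not depend on the extension, so row $e$ of $M_\sigma$ depends only on $\sigma_e$. Define
$$y_\sigma(e)=\zeta_e-\Delta^f(e,b_e^{\sigma_e}),\qquad r_\sigma=M_\sigma^{-1}y_\sigma.$$
If $D_1$ is replaced by $D_1-r_\sigma$, the advantages on the curve become $\zeta$. By Theorem 4.1, $f$ is then within $C\delta$ of optimal.

Let the $\sigma_e$ be independent Bernoulli variables with means $s_e$, so that $\mathbb Ey_\sigma=0$. By Cramer's rule, each coordinate of $\det(M_\sigma)r_\sigma$ is the determinant of a matrix with independent rows and with one column equal to $y_\sigma$. Multilinearity gives $\mathbb E[\det(M_\sigma)r_\sigma]=0$. Since $\det M_\sigma>0$, zero is a convex combination of the $r_\sigma$.

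Finally, $V^f-V^\star$ is a convex function of the reward, being a supremum of affine functions. Hence the bound also holds at reward zero. ∎

**Theorem 6.2.** Let Assumption 1 hold, with $\mathcal E$ finite, $\xi$ positive, $\gamma=1$ and $\lambda>0$. Almost surely, every limit point $\vartheta$ of Algorithm 1 satisfies
$$V^{\pi_\vartheta}-V^\star\le\frac{12\,C\,\bar V}{1-\beta}\,\mu^K\quad\text{on }\mathcal E\times\mathcal B_0.\tag{6}$$
If moreover $\Delta^\star(e,\bar b)\ne0$ for all $e$, then for every sufficiently large $K$ the left side is zero.

*Proof.* **Step I: Limit points are critical.** We use the following case of [20, Cor. 6.4]. Let $J$ be Lipschitz and semialgebraic, and run projected stochastic descent on a box $X$ with step sizes as above. Suppose that each direction is a function of the iterate and an i.i.d. seed, has mean in the Clarke subdifferential $\partial J$, and is dominated by a square-integrable function of the seed. Then almost surely every limit point satisfies $0\in\partial J(\vartheta)+N_X(\vartheta)$, where $N_X$ is the normal cone.

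The source state, class and channel state form a finite Markov chain. So the cost is a rational function of the attempt probabilities, smooth on a neighborhood of their range. Continue the first and last ramps of $\pi_\vartheta$ linearly for a short distance beyond $X$, and keep them constant thereafter. This makes $J(\pi_\vartheta)$ Lipschitz and semialgebraic on $\mathbb R^{\mathcal E}$. By (2), for $\vartheta_e\in(j-1,j)$,
$$\frac{\partial J}{\partial\vartheta_e}=\sum_{b\in\text{class }j}\nu_{\pi_\vartheta}(e,b)\,\Delta^{\pi_\vartheta}(e,b).\tag{7}$$
The mean direction of Algorithm 1 is $1-\beta$ times a limit of such gradients, and $|\hat\Delta|\le2\bar V(t_2+1)$. Absorbing $1-\beta$ into the step sizes, the cited result applies.

**Step II: Critical points are nearly optimal.** Fix a critical point. Let $a(e,j)$ be the $\nu$-weighted average of its advantage over class $j$, which has the sign of the sum in (7). Criticality implies:

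- If $\vartheta_e\in(j-1,j)$, then $a(e,j)=0$.
- If $\vartheta_e=j$ is an interior integer, then zero lies between $a(e,j)$ and $a(e,j+1)$.
- If $\vartheta_e=0$, then $a(e,1)\ge0$. If $\vartheta_e=2K-1$, then $a(e,2K-1)\le0$.

The sensor's future decision rule is the same for all beliefs in a class. On each class, $Q_0$ and $Q_1$ are therefore restrictions of affine functions bounded by $\bar V$ on $[0,1]$. Hence the advantage varies by at most $\varepsilon=4\bar V\mu^K$ within a class.

Round $\vartheta$ down to an integer vector, and call the resulting policy $f$. This changes actions only where the advantage is at most $\varepsilon$ in absolute value. By (2), values change by at most $\varepsilon/(1-\beta)$. By (1), advantages change by at most $2\beta\varepsilon/(1-\beta)$. Thus $f$ satisfies the hypothesis of Lemma 6.1 with $\delta=2\varepsilon/(1-\beta)$. Since $C\ge1$, this gives (6).

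**Step III: Exact optimality.** Suppose that $\Delta^\star(e,\bar b)\ne0$ for all $e$. By (6) and continuity of $\Delta^\star$, for large $K$ the advantage at any critical point has, for each $e$, one strict sign on classes $K-1$, $K$ and $K+1$. Hence no $\vartheta_e$ lies in $[K-1,K]$. All classes used in Step II are then singletons, and that step holds with $\varepsilon=0$. ∎

Lemma 6.1 also bounds the number of steps of a discrete actor.

**Corollary 6.3.** In the setting of Theorem 6.2, start from an integral $\vartheta$. Suppose that, for each class adjacent to a threshold, a critic returns a number within $\varepsilon>0$ of the current advantage at every belief of that class. Switch the action in one such class whenever this number favors the other action by more than $2\varepsilon$. The procedure stops after at most $4K|\mathcal E|\bar V/\varepsilon$ switches, at a policy with $V^f-V^\star\le3C\varepsilon$ on $\mathcal E\times\mathcal B_0$.

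*Proof.* Choose one representative belief in each class, and sum $V^f$ over all source states and representatives. This sum stays in an interval of length $4K|\mathcal E|\bar V$. By (2), each switch lowers it by at least $\varepsilon$. At termination, Lemma 6.1 applies with $\delta=3\varepsilon$. ∎

## VII. Conclusion

We considered discounted transmission scheduling for a fixed estimator over a hidden, positively correlated GE channel. Under a growth condition on the source, the first-order condition on the threshold curve certifies global optimality, with an error bound that does not depend on the source. For finite sources and initial laws of full support, the threshold search is convex in the delivery statistics. When the good state is also lossless, a model-free algorithm reaches the optimum up to a truncation error. The average-cost problem, restricted families of curves, and simultaneous tuning of the estimator are not covered.

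## Appendix: Proof of Lemma 3.1

The idea is to track two quantities: the jumps of the value as a function of the belief, and the cost that the sensor incurs when the channel is actually bad. Both are measured on the following intervals.

**Definition A.1 (Window).** An interval $[b',b]\subseteq[0,p_{11}]$ is a *window* if $b'\ge\phi b$. When $\gamma=1$, every such interval is a window.

**Lemma A.1.** The maps $\phi$ and $\mathcal T$ send windows to windows.

*Proof.* For $\phi$, this follows from monotonicity. In terms of the odds $o=b/(1-b)$, the map $\phi$ is multiplication by $1-\gamma$, and $\mathcal T$ is the increasing map
$$o\mapsto\frac{p_{01}+p_{11}o}{1-p_{01}+(1-p_{11})o}.$$
Replacing $o$ by $(1-\gamma)o$ multiplies the numerator by at least $1-\gamma$ and does not increase the denominator. Hence $\mathcal Tb'\ge\mathcal T\phi b\ge\phi\mathcal Tb$. ∎

A *field* is a pair $(W,S)$ of measurable functions on $\mathcal E\times\mathcal B$ whose absolute values and total variations in $b$ are at most a constant times $v(e)$. Its *value* and *jump part* are
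$$V=W+bS,\qquad Z(e,b)=V(e,b)-\int_{p_{01}}^bS(e,y)\,dy.$$
For the fields used below, $W(e,b)+sS(e,b)$ is the cost of acting on belief $b$ when the true probability of a good channel is $s$. All differentials are Riemann–Stieltjes differentials in the belief, with continuous integrands. Integration by parts gives
$$dZ=dW+b\,dS,\qquad d(V/b)=\frac{dZ}{b}-\frac{W}{b^2}\,db.\tag{8}$$

**Definition A.2 (Defects).** Let $I$ and $N$ be nonnegative measurable functions on $\mathcal E$. A field has *defects* $(I,N)$ if, for every $e$ and every window $[b',b]\subseteq\mathcal B$, the variation of $Z(e,\cdot)$ on the window is at most $I(e)$, and
$$-N(e)\le W(e,b)-W(e,b')\le\lambda+N(e).$$

Given a field, define an idle field on $[0,p_{11}]$ and an attempt field on $\mathcal B$. Suppressing $e$, these are
$$
\begin{aligned}
W_0(b)&=D_0+\beta P_0(W+p_{01}S)(\mathcal Tb),& S_0(b)&=\beta\mu P_0S(\mathcal Tb),\\
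W_1(b)&=\lambda+W_0(\phi b),& S_1(b)&=\gamma\big(G-W_0(\phi b)\big)+(1-\gamma)S_0(\phi b).
\end{aligned}
$$
Their values are the functions $Q_0$ and $Q_1$ of (1). By (8), their jump parts satisfy
$$dZ_0(b)=\beta\,d(P_0Z)(\mathcal Tb),\qquad dZ_1(b)=(1-\gamma b)\,dZ_0(\phi b).\tag{9}$$
The *update* of the field by a threshold policy $f$ is $(1-f)(W_0,S_0)+f(W_1,S_1)$. It is again a field.

**Lemma A.2.** Let a field have defects $(I,N)$, let $\Delta=Q_0-Q_1$, and put
$$I'=\beta P_0I,\qquad N'=\beta P_0\big[(1-1/\kappa)N+I\big].$$

1. For $b_1<b_2$ in $\mathcal B$,
$$\frac{\Delta(b_2)}{b_2}-\frac{\Delta(b_1)}{b_1}\ge\frac\lambda\kappa\Big(\frac1{b_1}-\frac1{b_2}\Big)-\frac{N'+2nI'}{b_1}.$$
2. The update by $f$ has defects $(I'+h,N')$. Here $h(e)=0$ if $f(e,\cdot)$ is constant, and $h(e)=|\Delta(e,\tau(e))|$ otherwise.

*Proof.* **Step I: The idle field.** Let $[b',b]$ be a window. By Lemma A.1, $[y_1,y_2]=[\mathcal Tb',\mathcal Tb]$ is a window in $\mathcal B$. By (9), the variation of $Z_0$ on $[b',b]$ is at most $I'$. The same bound follows for $Z_1$ on windows in $\mathcal B$.

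Let $\psi(y)=1-p_{01}/y$, which increases on $\mathcal B$ from $0$ to $1-1/\kappa$. By (8),
$$d(W+p_{01}S)=\psi\,dW+(1-\psi)\,dZ.$$
The second term integrates over $[y_1,y_2]$ to at most $I$ in absolute value. For the first,
$$\int_{y_1}^{y_2}\psi\,dW=\psi(y_1)\big(W(y_2)-W(y_1)\big)+\int_{y_1}^{y_2}\big(W(y_2)-W(y)\big)\psi'(y)\,dy.$$
This is a nonnegative combination of increments of $W$ over windows, with total weight $\psi(y_2)\le1-1/\kappa$. Applying $\beta P_0$ gives
$$-N'\le W_0(b)-W_0(b')\le(1-1/\kappa)\lambda+N'.\tag{10}$$

**Step II: Proof of 1).** Taking $b'=\phi b$ in (10) gives $W_1(b)-W_0(b)\ge\lambda/\kappa-N'$. By (8),
$$d(\Delta/b)=\frac{W_1-W_0}{b^2}\,db+\frac{dZ_0-dZ_1}{b}.$$
Since $\mathcal B$ is a union of $n$ windows, each of $Z_0$ and $Z_1$ has variation at most $nI'$ on it. Integrating from $b_1$ to $b_2$ proves 1).

**Step III: Proof of 2).** A policy that randomizes on the curve gives a convex combination of the two updates that do not. We may therefore assume that $f$ is deterministic. On a window where $f$ is constant, both bounds follow from Step I.

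Now let $[b',b]$ be a window with $f(b')=0$ and $f(b)=1$, so that $b'\le\tau\le b$. The new jump part has the increments of $Z_0$ below $\tau$, the increments of $Z_1$ above $\tau$, and one additional jump of size $|\Delta(\tau)|$. By (9), its variation is at most $|\Delta(\tau)|$ plus the variations of $Z_0$ on
$$[\phi\tau,\phi b]\quad\text{and}\quad[b',\tau].$$
Because $\phi b\le b'$, these two intervals have disjoint interiors, and both lie in the single window $[\phi\tau,\tau]$. The total is therefore at most $I'+|\Delta(\tau)|$.

The increment of the new $W$ over $[b',b]$ is
$$W_1(b)-W_0(b')=\lambda-\big(W_0(b')-W_0(\phi b)\big).$$
The interval $[\phi b,b']$ is a window, since $\phi b\ge\phi b'$. By (10), the term in parentheses lies in $[-N',\lambda+N']$. This interval is preserved by $x\mapsto\lambda-x$, which proves 2). ∎

*Proof of Lemma 3.1.* 1) Start with the zero field and update it repeatedly by $f$. Let $V_k$ be the resulting values and $\Delta_k$ their advantages. With $q=\beta\chi<1$, there is a constant $c$ such that
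$$|V_k-V^f|\le cq^kv,\qquad|\Delta_k-\Delta^f|\le cq^kv.$$
Thus $V^f(e,\cdot)$ is a uniform limit of functions of bounded variation, and has one-sided limits.

For (3), we may assume that $\delta=\delta(f)$ is finite. At step $k$ we have $h\le\delta+cq^kv$. By Lemma A.2-2) and induction, the $k$th field has defects
$$I_k=\frac{\delta}{1-\beta}+a_kv,\qquad N_k=\frac{\kappa\beta\delta}{1-\beta}+a_k'v,$$
where $a_0=a_0'=0$, $a_{k+1}=qa_k+cq^k$ and $a'_{k+1}=q(a_k+a_k')$. Both sequences tend to zero. Hence, for each $e$,
$$\limsup_k\,(N_k'+2nI_k')\le\frac{(\kappa+2n)\beta\delta}{1-\beta}.$$
Letting $k\to\infty$ in Lemma A.2-1) gives (3).

2) Start again with the zero field, and at step $k$ use the rule that attempts when $\Delta_k\ge0$. Suppose that the $k$th field has defects $(0,0)$. Then $Z_0$ and $Z_1$ are constant on $\mathcal B$, so $\Delta_k$ is continuous in $b$. By Lemma A.2-1), $\Delta_k/b$ is strictly increasing. The rule is therefore a threshold policy with $h=0$, and the next field also has defects $(0,0)$.

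The values of these fields are the iterates of value iteration, so $\Delta_k\to\Delta^\star$ uniformly in $b$. Consequently $\Delta^\star$ is continuous in $b$ and satisfies (3) with $\eta=0$. The rule that attempts when $\Delta^\star\ge0$ is an optimal threshold policy. ∎
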